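\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Private Samples and Broadcast Bits in Lipschitz Mean-field Type Control: A Sharp Trade-off in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted mean-field type control with Lipschitz dynamics and costs, a compact state space in $\R^d$, and a common noise that the agents do not observe. At each stage, every agent sees its own state and an independent sample of $n$ members of the population, and a coordinator broadcasts $b\le n$ bits. Agents with different samples may steer towards different optimal distributions, and a mixture of optimal actions need not be nearly optimal. We determine what this costs.

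For the infinite population with finitely many actions and $d\geq3$, the worst-case regret against full information has exact order $(n(b+1))^{-1/(2d)}$ when $2K_f\beta<1$. Here $\beta$ is the discount factor and $K_f$ is the Lipschitz constant of the dynamics. For the other discount factors, the exact order is an explicit concave function of this quantity. The upper bound is attained by a stationary symmetric protocol with a public random seed, and it also holds for teams of $N\geq n$ agents. Up to logarithms, it extends to $d=2$ and to compact Euclidean action spaces. The lower bound allows unlimited memory, unlimited shared randomness and a fully informed coordinator. For $d=1$, $b=0$, finitely many actions and $2K_f\beta<1$, the exact order is $n^{-1/4}$.
\end{abstract}

\section{Introduction}\label{intro}
We ask how many members of a large cooperative population each agent has to observe, and how much has to be announced publicly, for the team to act nearly optimally. The model is that of Bayraktar, B\"auerle and Kara \cite{BBK}.

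There are $N$ agents, with states in $\X\subset\R^d$ and actions in a subset $\U$ of a Euclidean space. The states evolve according to
\[
x^i_{t+1}=f(x^i_t,u^i_t,\mu_{{\bf x}_t},w^i_t,w^0_t),\qquad \mu_{\bf x}:=\frac1N\sum_{i=1}^N\delta_{x^i}.
\]
The idiosyncratic noises $w^i_t$ are i.i.d., and so are the common noises $w^0_t$. The two families are independent. For $0<\beta<1$, a team policy $\pi$ has cost
\[
J^N_\beta({\bf x}_0,\pi)=E\sum_{t\geq0}\beta^t\,\frac1N\sum_{i=1}^Nc(x^i_t,u^i_t,\mu_{{\bf x}_t}).
\]
We write $J^{N,*}_\beta({\bf x}_0)$ for the optimal cost when every agent knows the whole history of states and actions of the team.

We compare this value with what can be achieved from much less information. Throughout, $n\geq1$ and $0\le b\le n$ are integers. In an \emph{$(n,b)$-protocol}, all parties know the model and share a random seed that is independent of the noise. At each time $t$:
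\begin{itemize}
\item a coordinator, who may know the whole history, broadcasts a message $m_t\in\{1,\dots,2^b\}$;
\item each agent observes its own state and the states of $n$ agents drawn uniformly with replacement, independently of all other draws;
\item each agent chooses an action using the seed, the messages, its own observations so far, and private randomization.
\end{itemize}
The agents do not observe the noise variables. When $b=0$, there is no communication.

\subsection{Problem Motivation}
Two practical obstacles identified in \cite{BBK} are the coordination of the agents and the collection of feedback from the entire population. That paper handles the first with symmetric policies and the second by sampling a sub-population. For $2K_f\beta<1$ and a grid with $M$ cells, its sampling theorem bounds the regret by a multiple of $M^{-1/d}+\sqrt{M/n}$. This expression has minimal order $n^{-1/(d+2)}$. The proof treats a single sample seen by all agents, which therefore has to be distributed to everyone. Section 5 of \cite{BBK} also suggests that each agent could draw its own sample.

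With private samples, however, the coordination problem returns. Suppose that the population is split evenly between two sites, and that the optimal policy gathers everyone at the more crowded site. If the agents apply this policy to one common sample, they gather. If they apply it to independent samples, about half go each way, however large $n$ is. The need to agree beforehand on one of several optimal policies was noted in \cite[Section 1.6]{BK1}. Here the agents have agreed on the policy, and they still disagree because their data differ. We want to know how well the best protocol can do.

\subsection{Literature Review and Contributions}
Under full information, Motte and Pham \cite{MP1,MP2} prove H\"older continuity of the value function and rates of convergence in $N$. For the rate in continuous time, see \cite{Munoz}. Decentralized observations are studied in \cite{Cui,BK2}, where a finite team is compared with its limit under the same information structure. Anand, Karmarkar and Qu \cite{AKQ} obtain a gap $\tilde O(n^{-1/2})$ with private sub-samples. Their model is finite, its transitions do not depend on the mean-field term, and its reward is an average of local rewards, so the difficulty above does not arise. Cummings et al.\ \cite{Cummings} count the broadcast bits needed to coordinate static allocation problems. We know of no earlier matching bounds for the loss from private sampling in the model of \cite{BBK}.

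The closest mathematical results concern replicable estimation \cite{ILPS}, in which two runs on independent samples must return the same answer. Bun et al.\ \cite{Bun} combine stable algorithms with correlated sampling, at a roughly quadratic cost in samples. Hopkins et al.\ \cite{Hopkins} relate this cost to isoperimetry. Chen et al.\ \cite{Chen} show that estimating $M$ coins to constant accuracy, with an output confined to a list of size $L\in[M+1,2^M]$, takes $\tilde\Theta(M^2/\log L)$ tosses. Our trade-off has the same shape. In the control problem, though, disagreement is weighted by its effect on the population. Without communication, our optimal protocol works at a resolution where exact agreement is not guaranteed, and it makes the disagreements small in the space of actions.

Several tools are borrowed. The matching rule in Lemma \ref{match} is a form of the Poisson matching lemma \cite{LA}; see also \cite{BR}. Rounding along a tree with shared randomness comes from \cite{KT}. The bound on quantized Gaussian information in Lemma \ref{agg} is as in \cite{BHO}. The use of hypercontractivity to limit agreement follows \cite{BM,GR}.

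\medskip
\noindent{\bf Contributions:} All results are for compact spaces and Lipschitz data (Assumption \ref{main}).
\begin{itemize}
\item In Section \ref{mdp}, we bound the regret using a distance between state-action laws and an explicit modulus $\omega$. When $2K_f\beta<1$, $\omega(r)$ is of order $r$.
\item In Section \ref{upper}, we construct a protocol with regret $O\big(\omega((n(b+1))^{-1/(2d)})\big)$ for $d\geq3$ and finite $\U$. The bound holds for the infinite population and for every $N\geq n$. It holds up to logarithms for $d\geq2$ and any compact $\U$, so the dimension of $\U$ does not enter the exponent.
\item In Section \ref{lower}, we give one model with two actions for which no protocol has a smaller order of regret in the infinite population, for any $b\le n$. A second model gives the lower bound $n^{-1/4}$ for $d=1$ and $b=0$.
\item In Section \ref{compare}, we state the resulting minimax rates and the cases that remain open.
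\end{itemize}

\section{Measure Valued MDP and the Regret of a Protocol}\label{mdp}
We use Euclidean norms, and the sum metric on products. The first order Wasserstein distance is $W_1$.

\begin{assumption}\label{main}
\begin{itemize}
\item[i.)] $\X$ and $\U$ are compact.
\item[ii.)] $f$ is measurable, and for all $w,w^0$ the map $f(\cdot,\cdot,\cdot,w,w^0)$ is $K_f$-Lipschitz on $\X\times\U\times\PP(\X)$ for the metric $|x-x'|+|u-u'|+W_1(\mu,\mu')$.
\item[iii.)] $c$ is $K_c$-Lipschitz for the same metric.
\end{itemize}
\end{assumption}
We take $K_f,K_c>0$. The letter $C$ denotes a positive constant that depends only on $\X,\U,K_f,K_c,\beta$ and may change from line to line.

For $\Theta\in\PP(\X\times\U)$, let $\Theta_\X$ be its first marginal, and let $U(\mu)=\{\Theta:\Theta_\X=\mu\}$. For any $\nu\in\PP(\X)$, put $k(\nu,\Theta)=\int c(x,u,\nu)\,\Theta(dx,du)$. Let $F(\nu,\Theta,w^0)$ be the law of $f(x,u,\nu,w,w^0)$ for fixed $w^0$, where $(x,u)\sim\Theta$ is independent of $w$. The full information value of the infinite population is the unique bounded continuous solution of
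\[
K^*_\beta(\mu)=\inf_{\Theta\in U(\mu)}\big\{k(\mu,\Theta)+\beta E K^*_\beta(F(\mu,\Theta,w^0))\big\};
\]
see \cite{BBK,MP1}. The Bellman gap of a state-action law is
\[
A(\Theta)=k(\Theta_\X,\Theta)+\beta EK^*_\beta(F(\Theta_\X,\Theta,w^0))-K^*_\beta(\Theta_\X)\geq0 .
\]

Protocols for the infinite population are defined through a representative agent with $x_0\sim\mu_0$. Let $\mathcal F_t$ be generated by the seed, the private randomization of the coordinator, and $w^0_0,\dots,w^0_{t-1}$. Let $\mu_t$ be the law of $x_t$ given $\mathcal F_t$. The message $m_t$ is $\mathcal F_t$-measurable. The agent receives a sample ${\bf y}_t\sim\mu_t^{\otimes n}$, drawn with fresh randomness. Its action $u_t$ is a measurable function of the seed, of $(x_s,{\bf y}_s,m_s)_{s\le t}$, and of an independent private variable. This variable can serve as an identity, so asymmetric behavior is allowed.

Let $\Theta_t$ be the law of $(x_t,u_t)$ given $\mathcal F_t$. Then $\mu_{t+1}=F(\mu_t,\Theta_t,w^0_t)$, and the cost is $K_\beta(\mu_0,\pi)=E\sum_t\beta^tk(\mu_t,\Theta_t)$. Telescoping gives
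\begin{equation}\label{tele}
K_\beta(\mu_0,\pi)-K^*_\beta(\mu_0)=\sum_{t\geq0}\beta^tEA(\Theta_t).
\end{equation}

Define
\[
\omega(r)=\sum_{t\geq0}\beta^t\min\{1,(2K_f)^tr\}.
\]
This function is continuous, nondecreasing and concave, with $\omega(0)=0$. In particular $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\geq1$. Summing the geometric series shows that, for $0<r\le1/2$,
\[
\omega(r)\asymp\begin{cases}r,&2K_f\beta<1,\\ r\log(1/r),&2K_f\beta=1,\\ r^{\log(1/\beta)/\log(2K_f)},&2K_f\beta>1.\end{cases}
\]
We compare state-action laws by the pseudometric
\[
D_\nu(\Theta,\Theta')=W_1(\Theta_\X,\Theta'_\X)+|k(\nu,\Theta)-k(\nu,\Theta')|+EW_1\big(F(\nu,\Theta,w^0),F(\nu,\Theta',w^0)\big).
\]
It is convex in $\Theta$, because $k$ and $F$ are affine in $\Theta$ for fixed $\nu$.

\begin{lemma}\label{modulus}
Under Assumption \ref{main}:
\begin{itemize}
\item[i.)] $|K^*_\beta(\mu)-K^*_\beta(\mu')|\le C\omega(W_1(\mu,\mu'))$.
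\item[ii.)] $D_\nu(\Theta,\Theta')\le CW_1(\Theta,\Theta')$ and $|D_\nu(\Theta,\Theta')-D_{\nu'}(\Theta,\Theta')|\le CW_1(\nu,\nu')$.
\item[iii.)] $|A(\Theta)-A(\Theta')|\le C\omega(D_\mu(\Theta,\Theta'))$ for $\Theta\in U(\mu)$ and $\Theta'\in\PP(\X\times\U)$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{p_modulus}.\end{proof}

Since $U(\nu)$ is compact and $A$ is continuous, we can fix for each $\nu$ a law $\Theta^\nu\in U(\nu)$ with $A(\Theta^\nu)=0$.

\section{Finite Model Construction with Private Samples}\label{upper}
Put $\bar d=\max\{d,2\}$ and
\begin{equation}\label{eps}
\eps_{n,b}=\begin{cases}(n(b+1))^{-1/(2d)},&\text{if $\U$ is finite and } d\geq3,\\ n^{-1/4},&\text{if $\U$ is finite, } d=1\text{ and }b=0,\\ (n(b+1))^{-1/(2\bar d)}\log^3(2n),&\text{otherwise.}\end{cases}
\end{equation}
We construct a protocol with regret at most $C\omega(\eps_{n,b})$. Assumption \ref{main} is in force throughout this section.

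\subsection{State Space Discretization}
Let $J$ be the largest integer with
\begin{equation}\label{M}
M:=2^{Jd}\le\tfrac15\sqrt{n(b+1)}.
\end{equation}
If $J<1$, then $\eps_{n,b}\geq1/C$ and any constant action satisfies the desired bound. We therefore assume $J\geq1$. Then $2\le M\le n$.

Enclose $\X$ in a cube. Let $\mathcal Q_j$ be the partition of $\X$ induced by the $2^{jd}$ dyadic subcubes of level $j$. Choose one point in each nonempty cell of $\mathcal Q_J$. These points form a set $\hat\X$ with $|\hat\X|\le M$, and $\phi:\X\to\hat\X$ is the corresponding quantizer. For $z\in\R^{\hat\X}$, define the norm
\[
\|z\|_*=\sum_{j=1}^J2^{-j}\sum_{B\in\mathcal Q_j}|z(B)|,\qquad z(B)=\sum_{x\in B\cap\hat\X}z_x .
\]
Let $r_l$ be $l^{-1/2}$ if $d=1$, $l^{-1/2}\log(2l)$ if $d=2$, and $l^{-1/d}$ if $d\geq3$. Then $2^{-J}\le Cr_M$ and $r_M\le C\eps_{n,b}$. The next estimates are standard; compare \cite{FG}.

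\begin{lemma}\label{dyadic}
\begin{itemize}
\item[i.)] $W_1(p,q)\le C\|p-q\|_*$ for $p,q\in\PP(\hat\X)$.
\item[ii.)] If a random vector $z$ satisfies $\sum_{B\in\mathcal Q_j}E\,z(B)^2\le10/M$ for all $j\le J$, then $E\|z\|_*\le Cr_M$.
\item[iii.)] If $l$ independent points of $\X$ have average law $\mu$, their empirical measure is at expected $W_1$ distance at most $Cr_l$ from $\mu$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{p_dyadic}.\end{proof}

\subsection{Randomized Aggregation of Measures}
Let $\Z=\PP_M(\hat\X)$ be the finite set of empirical measures of $M$ points of $\hat\X$. As in \cite{BBK}, we aggregate measures onto such a set, but we add noise first. For a nonnegative vector $p\in\R^{\hat\X}$, put
\[
v(p)=\big(\sqrt{1+Mp_x}\big)_{x\in\hat\X}.
\]
For $y\in\R^{\hat\X}$, let $\rho(y)$ be the element of $\Z$ nearest in $\|\cdot\|_*$ to the vector $((y_x^2-2)/M)_x$, with ties broken in a fixed order. Define
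\[
P_p=\text{the law of }\rho(v(p)+G),\qquad G\text{ a standard Gaussian vector in }\R^{\hat\X}.
\]
All the laws $P_p$ have the same support, and from now on $\Z$ denotes that support. For a partition $\Pi$ of $\Z$, let $P^\Pi_p$ be the vector of probabilities of its blocks.

\begin{lemma}\label{agg}
\begin{itemize}
\item[i.)] $\sum_{\nu\in\Z}P_p(\nu)W_1(p,\nu)\le Cr_M$ for every $p\in\PP(\hat\X)$.
\end{itemize}
If $p,p'$ are the empirical measures of two independent i.i.d.\ samples of size $n$ from some $\hat\mu\in\PP(\hat\X)$, then:
\begin{itemize}
\item[ii.)] $\Pr\big(|v(p)-v(p')|^2>8M^2/n\big)\le8/M$.
\item[iii.)] For every fixed partition $\Pi$ of $\Z$,
\[
E\|P^\Pi_p-P^\Pi_{p'}\|_1\le C\sqrt{\frac Mn\Big(\log|\Pi|+\frac{M^2}n\Big)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{p_agg}.\end{proof}

\subsection{Nested Partitions of the Optimal Actions}
The map $\nu\mapsto\Theta^\nu$ need not be continuous. We therefore group the points of $\Z$ by their optimal actions. Lemma \ref{agg}(iii) applies to these groups whatever their shape, since it depends only on their number.

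\begin{lemma}\label{tree}
There are successively finer partitions $\Pi_0=\{\Z\},\Pi_1,\dots,\Pi_J$ of $\Z$ such that
\[
D_\nu(\Theta^\nu,\Theta^{\nu'})\le C2^{-j}\quad\text{whenever $\nu,\nu'$ lie in the same block of $\Pi_j$},
\]
and $\log|\Pi_j|\le H_j$. Here $H_j=C2^{jd}$ if $\U$ is finite, and $H_j=Cj^32^{j\bar d}$ in general.
\end{lemma}
\begin{proof}See Appendix \ref{p_tree}.\end{proof}

The parties descend these partitions with the following rule.

\begin{lemma}\label{match}
Let $P,P'$ be strictly positive probability vectors on a finite set. For $a$ in this set and $1\le m\le L$, let $\eta_{a,m}$ be independent exponential variables with mean one. Put
\[
(a^0,m^0)=\arg\min_{a,m}\frac{\eta_{a,m}}{P(a)},\qquad a'=\arg\min_a\frac{\eta_{a,m^0}}{P'(a)}.
\]
Then $a^0\sim P$, and
\[
\Pr(a'\neq a\mid a^0=a)\le\frac{P(a)}{LP'(a)},\qquad \Pr(a'\neq a^0)\le2\|P-P'\|_1 .
\]
\end{lemma}
\begin{proof}See Appendix \ref{p_match}.\end{proof}

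\subsection{Near Optimality of the Protocol}
Put $J_0=\max\{0,J-\lfloor b/4\rfloor\}$. One stage of the protocol $\hat\pi$ is as follows. The seed supplies independent exponential variables for every stage and every step.
\begin{itemize}
\item The coordinator samples $n$ states and forms their quantized empirical measure $p^0$. An agent with state $x$ forms the quantized empirical measure $p$ of $x$ together with $n-1$ of its sampled states.
\item At steps $j=1,\dots,J_0$, each party selects a block of $\Pi_j$ inside its current block, by the rule of Lemma \ref{match} with $L=1$. The coordinator uses conditional probabilities under $P_{p^0}$, and the agent uses those under $P_p$. Nothing is sent.
\item In the last step, each party selects a point of its current block by the same rule with $L=2^b$. The coordinator broadcasts $m^0$. Call the coordinator's point $\nu^0$ and the agent's point $\nu$.
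\item The agent takes a fixed joint law of $(\hat x,x',u)$ with $\hat x\sim p$, $(x',u)\sim\Theta^\nu$ and $E|\hat x-x'|=W_1(p,\nu)$. It draws its action from the law of $u$ given $\hat x=\phi(x)$.
\end{itemize}
When $b=0$, the coordinator appears only in the analysis.

\begin{proposition}\label{onestep}
Run one stage with $x$ and all samples drawn independently from $\mu\in\PP(\X)$. Let $\Theta$ be the law of $(x,u)$ given the seed and $p^0$. Then $EA(\Theta)\le C\omega(\eps_{n,b})$.
\end{proposition}
\begin{proof}
We first bound $\Delta:=D_{\nu^0}(\Theta^{\nu^0},\Theta^\nu)$. Condition on $p^0$ and $p$, and write $P=P_{p^0}$ and $P'=P_p$. Then $\nu^0\sim P$. By Lemma \ref{match}, the probability that the two parties first differ at step $j\le J_0$ is at most
\begin{equation}\label{first}
2\sum_{B\in\Pi_{j-1}}P(B)\sum_{B'\in\Pi_j}|P(B'|B)-P'(B'|B)|\le4\|P^{\Pi_j}-P'^{\,\Pi_j}\|_1 .
\end{equation}
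Let $B_a$ be the block of $\Pi_{J_0}$ containing $a\in\Z$. The probability that they first differ in the last step is at most
\begin{align*}
\sum_aP(a)\min\Big\{1,2^{-b}\frac{P(a)P'(B_a)}{P'(a)P(B_a)}\Big\}
&\le2^{-b/2}\Big(\sum_a\frac{P(a)^2}{P'(a)}\Big)^{1/2}\Big(\sum_aP(a)\frac{P'(B_a)}{P(B_a)}\Big)^{1/2}\\
&\le2^{-b/2}e^{|v(p^0)-v(p)|^2/2}.
\end{align*}
The first inequality uses $\min\{1,s\}\le\sqrt s$ and Cauchy--Schwarz. For the second, the last sum equals one, and the $\chi^2$ divergence of two Gaussian laws can only decrease under $\rho$. By \eqref{M}, $e^{4M^2/n}\le2^{(b+1)/4}$. Averaging with Lemma \ref{agg}(ii), the probability is at most $2^{1-b/4}+8/M$.

Now use Lemma \ref{tree}, \eqref{first} and Lemma \ref{agg}(iii). Since $M^2/n\le b+1$ and $J_0\geq J-b/4$, we get
\begin{equation}\label{chain}
E\Delta\le C2^{-J}+C\sqrt{\frac{b+1}M}\sum_{j=1}^{J_0}2^{-j}\sqrt{H_j+b+1}.
\end{equation}
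The sum is empty unless $b<4J$, so assume this inequality. If $\U$ is finite and $d\geq3$, the second term is at most
\[
C\sqrt{b+1}\,2^{-b/8}2^{-J}+CJM^{-1/2}\le C2^{-J}.
\]
If $\U$ is finite, $d=1$ and $b=0$, it is at most $CM^{-1/2}$. In every case it is at most $CJ^3M^{-1/\bar d}$. Hence $E\Delta\le C\eps_{n,b}$.

Next let $\tilde\Theta$ be the law of $(x,u)$ given the seed, $p^0$ and $p$. These variables determine $\nu$. The agent's own state is one of the $n$ exchangeable points that form $p$, so the conditional law of $\phi(x)$ is exactly $p$. It follows that
\[
W_1(\tilde\Theta,\Theta^\nu)\le C2^{-J}+W_1(p,\nu)\le C2^{-J}+W_1(p,\mu)+W_1(\mu,\nu^0)+\Delta .
\]
By Lemmas \ref{dyadic}(iii) and \ref{agg}(i), both $EW_1(p,\mu)$ and $EW_1(\mu,\nu^0)$ are at most $Cr_M$.

The law $\Theta$ is the conditional mean of $\tilde\Theta$ given the seed and $p^0$, and these determine $\nu^0$. Convexity and Lemma \ref{modulus}(ii) give
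\[
ED_\mu(\Theta,\Theta^{\nu^0})\le ED_\mu(\tilde\Theta,\Theta^{\nu^0})\le E\big[CW_1(\tilde\Theta,\Theta^\nu)+\Delta+CW_1(\mu,\nu^0)\big]\le C\eps_{n,b}.
\]
Since $\Theta\in U(\mu)$ and $A(\Theta^{\nu^0})=0$, the claim follows from Lemma \ref{modulus}(iii) and Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm_upper}
Let Assumption \ref{main} hold, let $0<\beta<1$ and $0\le b\le n$, and define $\eps_{n,b}$ by \eqref{eps}. The stationary symmetric $(n,b)$-protocol $\hat\pi$ satisfies
\[
K_\beta(\mu_0,\hat\pi)-K^*_\beta(\mu_0)\le C\omega(\eps_{n,b})\qquad\text{for all }\mu_0\in\PP(\X),
\]
and
\[
J^N_\beta({\bf x}_0,\hat\pi)-J^{N,*}_\beta({\bf x}_0)\le C\omega(\eps_{n,b})\qquad\text{for all }N\geq n\text{ and }{\bf x}_0\in\X^N .
\]
\end{theorem}
\begin{proof}
The part of the seed used at time $t$ is independent of $\mu_t$, and the samples are fresh. The first bound therefore follows from \eqref{tele} and Proposition \ref{onestep}.

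In the finite team, condition on ${\bf x}_t$, the seed and the coordinator's sample. Let $\Theta_t$ be the average over $i$ of the conditional laws of $(x^i_t,u^i_t)$. Sampling is with replacement, so $\Theta_t$ is the law in Proposition \ref{onestep} for $\mu=\mu_{{\bf x}_t}$. Given also $w^0_t$, the next states are independent, with average law $F(\mu_{{\bf x}_t},\Theta_t,w^0_t)$. Lemmas \ref{modulus}(i) and \ref{dyadic}(iii) yield
\[
E\big|K^*_\beta(\mu_{{\bf x}_{t+1}})-K^*_\beta(F(\mu_{{\bf x}_t},\Theta_t,w^0_t))\big|\le C\omega(r_N).
\]
Telescoping, we obtain for $\pi=\hat\pi$
\[
\Big|J^N_\beta({\bf x}_0,\pi)-K^*_\beta(\mu_{{\bf x}_0})-\sum_t\beta^tEA(\Theta_t)\Big|\le C\omega(r_N).
\]
The same inequality holds for any full information policy: condition on $({\bf x}_t,{\bf u}_t)$ and take $\Theta_t$ to be the empirical state-action law. Since $A\geq0$, this gives $J^{N,*}_\beta({\bf x}_0)\geq K^*_\beta(\mu_{{\bf x}_0})-C\omega(r_N)$. Finally, $N\geq M$ implies $r_N\le C\eps_{n,b}$.
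\end{proof}

\begin{remark}
The protocol needs $\Theta^\nu$ only for the finitely many $\nu\in\Z$. If these laws merely satisfy $A(\Theta^\nu)\le\delta$, both bounds increase by $\delta/(1-\beta)$. For a fixed initial condition, some realization of the seed is at least as good as the average. The seed can then be replaced by a deterministic sequence, at the price of stationarity.
\end{remark}

\section{Lower Bounds for the Infinite Population}\label{lower}
In this section $\X=[-1,1]^d$, $\U=\{-1,1\}$, $Q=[0,1]^d$ and $\mathcal H=\{2^{-j}:j\geq3\}$.

\subsection{Reduction to a Single Decision}
Let $w$ and $\theta$ be independent random elements. For $h\in\mathcal H$, let $y_h(w,\theta)\in Q$ be measurable maps with
\begin{equation}\label{lipscale}
|y_h-y_{h'}|\le4\sqrt d\,|h-h'|.
\end{equation}
Write $\mu_{h,\theta}$ for the law of $y_h$ given $\theta$. Let $\mathcal G\subset\PP(Q\times\U)$ be a set such that every $\mu_{h,\theta}$ is the first marginal of one of its elements. Put
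\[
g(\Theta)=\inf_{\Theta'\in\mathcal G}W_1(\Theta,\Theta').
\]
An \emph{$(n,b)$-rule} consists of a measurable message $m(\theta)\in\{1,\dots,2^b\}$ and a kernel $\gamma(du|y,{\bf y},m)$, with $y\in Q$ and ${\bf y}\in Q^n$. At scale $h$ it produces the law
\[
\Theta_\theta(dy,du)=\mu_{h,\theta}(dy)\int\gamma(du|y,{\bf y},m(\theta))\,\mu_{h,\theta}^{\otimes n}(d{\bf y}).
\]

\begin{lemma}\label{embed}
For any $K_f,K_c>0$ and $0<\beta<1$, there are a model satisfying Assumption \ref{main} and points $x_h\in\X$, $h\in\mathcal H$, such that $K^*_\beta(\delta_{x_h})=0$ and every $(n,b)$-protocol $\pi$ satisfies
\[
K_\beta(\delta_{x_h},\pi)\geq C^{-1}\inf E\,\omega(g(\Theta_\theta)).
\]
The infimum is over the $(n,b)$-rules at scale $h$. The model does not depend on $n$, $b$ or $h$.
\end{lemma}
\begin{proof}See Appendix \ref{p_embed}.\end{proof}

\subsection{A Lower Bound for All Sample Sizes and Broadcast Lengths}
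We use Gaussian hypercontractivity \cite{Nelson} in the following form. If $(\theta_i,Y_i)$ are finitely many i.i.d.\ centered Gaussian pairs with correlation $\tau\in[0,1]$, then for all Borel sets $\mathcal A,\mathcal B$,
\begin{equation}\label{hyper}
\Pr(\theta\in\mathcal A,\ Y\in\mathcal B)\le\big(\Pr(\theta\in\mathcal A)\Pr(Y\in\mathcal B)\big)^{1/(1+\tau)}.
\end{equation}

\begin{theorem}\label{thm_lower}
For every $d\geq1$, $K_f,K_c>0$ and $0<\beta<1$, there is a model on $\X=[-1,1]^d$, $\U=\{-1,1\}$ satisfying Assumption \ref{main} with the following property. For all $n\geq1$ and $0\le b\le n$, there is a Dirac initial law $\mu_0$ such that every $(n,b)$-protocol $\pi$ satisfies
\[
K_\beta(\mu_0,\pi)-K^*_\beta(\mu_0)\geq C^{-1}\omega\big((n(b+1))^{-1/(2d)}\big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the population.} Let $\theta=(\theta_i)_{i\geq1}$ be i.i.d.\ standard Gaussian variables, with distribution function $\Phi$. Let $w=(\zeta,Z)$, where $\zeta$ is uniform on $Q$ and $Z$ is an independent standard Gaussian. For $h\in\mathcal H$, divide $Q$ into $M=h^{-d}$ cubes with centers $z_1,\dots,z_M$. Let $i(y)$ be the index of the cube containing $y$, and put
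\[
y_h=z_i+\tfrac h4\,\mathrm{sgn}(\theta_i+Z)\,e_1,\qquad i=i(\zeta).
\]
Since $|y_h-\zeta|\le\sqrt d\,h$, condition \eqref{lipscale} holds. The law $\mu_{h,\theta}$ gives mass $\Phi(\pm\theta_i)/M$ to the sites $z_i\pm\frac h4e_1$. Distinct sites are at distance at least $h/2$.

Different scales are separated:
\begin{equation}\label{sep}
W_1(\mu_{h,\theta},\mu_{h',\theta'})\geq h/16\qquad\text{for }h'\neq h.
\end{equation}
To see this, let $\varphi(y)$ be the distance from the first coordinate of $y$ to the odd multiples of $h/4$. This function is $1$-Lipschitz and vanishes on the sites of scale $h$. On the sites of scale $h'$, it equals $h/4$ if $h'\geq2h$, and $h/8$ if $h'=h/2$. If $h'\le h/4$, it is affine on each cube of scale $h'$, so its average over their centers is $h/8$. Its integral under $\mu_{h',\theta'}$ is then at least $h/8-h'/4\geq h/16$.

\emph{Step 2: the good actions.} Let $\mathcal C_h\subset\{-1,1\}^M$ be a maximal set with pairwise Hamming distances greater than $M/10$. Define
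\[
\Lambda(\theta,a)=\sum_{i=1}^M\Big(a_i\big(\tfrac12-\Phi(\theta_i)\big)\Big)_+ .
\]
The terms are independent, lie in $[0,1/2]$, and have mean $1/8$. The $i$th term vanishes if $a_i=\mathrm{sgn}\,\theta_i$. By maximality, every $\theta$ has a codeword $a\in\mathcal C_h$ with $\Lambda(\theta,a)\le M/20$. Let $\mathcal G$ consist of all laws
\[
\mu_{h,\theta}(dy)\,\delta_{a_{i(y)}}(du),\qquad h\in\mathcal H,\quad a\in\mathcal C_h,\quad\Lambda(\theta,a)\le M/20 .
\]
We take the model given by Lemma \ref{embed}.

Fix $h$ and a rule. For $a\in\mathcal C_h$, put
\[
\mathcal A_a=\big\{\theta:\ \Lambda(\theta,a)\le0.06M,\ \ \Theta_\theta(u\neq a_{i(y)})\le0.01\big\}.
\]
These sets are disjoint, since two codewords satisfying the second condition differ in at most $0.02M$ places.

Suppose that $g(\Theta_\theta)<h/200$. By \eqref{sep}, $\Theta_\theta$ is within $h/200$ of an element of $\mathcal G$ of the same scale, with parameters $(\theta',a)$. The sites are $h/2$-separated, so the total variation distance between the two laws is less than $0.01$. In particular $\sum_i|\Phi(\theta_i)-\Phi(\theta'_i)|\le0.01M$, and so $\theta\in\mathcal A_a$.

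\emph{Step 3: one sample reveals the codeword.} Given $\theta$, draw a sample ${\bf y}$ of size $n$. Independently, draw for each cube $i$ one more point $y^{(i)}$ from $\mu_{h,\theta}$ conditioned on that cube. For each message $m$, use auxiliary uniform variables to draw $\hat a_i(m)\sim\gamma(\cdot|y^{(i)},{\bf y},m)$. Let $a^*(m)$ be a codeword nearest to $\hat a(m)$.

If $\theta\in\mathcal A_a$, the expected Hamming distance from $\hat a(m(\theta))$ to $a$ is $M\Theta_\theta(u\neq a_{i(y)})\le0.01M$. With probability at least $4/5$ the distance is at most $M/20$, and then $a^*(m(\theta))=a$. Hence
\begin{equation}\label{list}
\tfrac45\Pr\big(g(\Theta_\theta)<h/200\big)\le\sum_a\Pr\big(\theta\in\mathcal A_a,\ a^*(m)=a\text{ for some }m\big).
\end{equation}

\emph{Step 4: this is unlikely.} Condition on the auxiliary variables and on the cube indices of the points of ${\bf y}$. These are independent of $\theta$. Let $I$ be the set of cubes containing at most $10n/M$ points of ${\bf y}$, so that $|I|\geq0.9M$. Condition also on all $\theta_i$ with $i\notin I$, and on the observations in the cubes outside $I$.

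Put $\lambda=\lfloor10n/M\rfloor+1$. For $i\in I$, the observations in cube $i$ are functions of $\lambda$ variables $\theta_i+Z_{i,l}$, where the $Z_{i,l}$ are independent standard Gaussians. Let $Y_i$ be the mean of these $\lambda$ variables. Their deviations from $Y_i$ are independent of $(\theta_i,Y_i)$, and we condition on the deviations as well. What remains random are the i.i.d.\ Gaussian pairs $(\theta_i,Y_i)_{i\in I}$, with correlation $\tau=\sqrt{\lambda/(\lambda+1)}$.

Under this conditioning, the event that $a^*(m)=a$ for some $m$ depends only on $Y$. Call its probability $q_a$, and call the probability of $\mathcal A_a$ $p_a$. Then
\[
\sum_ap_a\le1,\qquad\sum_aq_a\le2^b .
\]
The terms of $\Lambda(\theta,a)$ with $i\in I$ have total mean at least $0.11M$. Hoeffding's inequality gives
\[
p_a\le\exp\big(-8(0.05M)^2/M\big)=e^{-M/50}.
\]
Moreover,
\[
\frac1{1+\tau}-\frac12=\frac{1-\tau^2}{2(1+\tau)^2}\geq\frac1{8(\lambda+1)}\geq\frac M{80(n+M)}.
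\]
By \eqref{hyper} and Cauchy--Schwarz, the conditional version of the right side of \eqref{list} is at most
\begin{equation}\label{final}
\sum_a(p_aq_a)^{1/(1+\tau)}\le e^{-\frac{M^2}{4000(n+M)}}\sum_a\sqrt{p_aq_a}\le2^{b/2}e^{-\frac{M^2}{4000(n+M)}}.
\end{equation}
This bound is deterministic, so it also holds without the conditioning.

Choose the largest $h\in\mathcal H$ with $M\geq C_0\sqrt{n(b+1)}$, where $C_0\geq1$ is an absolute constant. Since $b+1\le2n$,
\[
\frac{M^2}{n+M}\geq\frac12\min\Big\{\frac{M^2}n,M\Big\}\geq\frac{C_0(b+1)}4 .
\]
For $C_0$ large, \eqref{final} is at most $2/5$. By \eqref{list}, every rule then has $E\,\omega(g(\Theta_\theta))\geq\frac12\omega(h/200)$. As $h\geq C^{-1}(n(b+1))^{-1/(2d)}$, Lemma \ref{embed} completes the proof.
\end{proof}

\subsection{The One Dimensional Problem without Communication}
For $d=1$ and $b=0$, a single unknown proportion gives a stronger bound when $2K_f\beta<1$. The argument repeats, on many intervals, the continuity argument for one coin in \cite{ILPS}.

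\begin{theorem}\label{thm_one}
Let $d=1$. For every $K_f,K_c>0$ and $0<\beta<1$, there is a model on $\X=[-1,1]$, $\U=\{-1,1\}$ satisfying Assumption \ref{main} such that, for each $n$ and some Dirac initial law, every $(n,0)$-protocol has regret at least $C^{-1}n^{-1/4}$ in the infinite population.
\end{theorem}
\begin{proof}
Let $\theta$ be uniform on $[1/4,3/4]$, let $w$ be uniform on $[0,1]$, and put $y_h=(1-h){\bf 1}_{\{w\le\theta\}}$. Let $\mathcal G$ consist of the laws $\mu_{h,\theta}\otimes\delta_{a_h(\theta)}$, where $a_h(\theta)=(-1)^{\lfloor\theta/h\rfloor}$. Take the model of Lemma \ref{embed}, and choose $h\in\mathcal H$ with $n^{-1/4}/16<h\le n^{-1/4}/8$.

For a given rule, let $q(\theta)=\Theta_\theta(u=1)$. This is the mean of a $[0,1]$-valued function of $n+1$ independent Bernoulli$(\theta)$ variables. Differentiation and Cauchy--Schwarz give
\[
|q'(\theta)|\le\sqrt{\frac{n+1}{\theta(1-\theta)}}\le4\sqrt n .
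\]
Divide $[1/4,3/4]$ into $1/(4h)$ intervals of length $2h$, and consider one of them.

Suppose first that $q=1/2$ somewhere in the interval. Every element of $\mathcal G$ uses a single action, so $g(\Theta_\theta)\geq\min\{q(\theta),1-q(\theta)\}$. This is at least $1/4$ on a subinterval of length $1/(16\sqrt n)$.

Otherwise the majority action is constant on the interval. It differs from $a_h(\theta)$ on one of the two subintervals of length $h$. Let $\theta$ lie in the middle half of that subinterval, and compare $\Theta_\theta$ with the element of $\mathcal G$ indexed by $(h',\theta')$. If this element uses the action $a_h(\theta)$, the distance is at least $1$. If $h'\neq h$, a mass of at least $1/4$ must move by at least $h/2$. In the remaining case $|\theta-\theta'|\geq h/4$, and the distance is at least $(1-h)h/4$. Thus $g(\Theta_\theta)\geq h/8$ on a set of length $h/2$.

In both cases, the integral of $\min\{1,g(\Theta_\theta)\}$ over the interval is at least $C^{-1}n^{-1/2}$. Summing over the intervals and using $\omega(r)\geq\min\{1,r\}$ proves the claim.
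\end{proof}

\section{Comparison of the Upper and Lower Bounds}\label{compare}
Fix $\X=[-1,1]^d$, $\U=\{-1,1\}$, $K_f$, $K_c$ and $\beta$. The minimax regret of the infinite population is
\[
R(n,b)=\sup_{\text{models}}\ \sup_{\mu_0}\ \inf_{\pi}\ \big(K_\beta(\mu_0,\pi)-K^*_\beta(\mu_0)\big),
\]
where the models satisfy Assumption \ref{main} and $\pi$ ranges over the $(n,b)$-protocols. Theorems \ref{thm_upper}--\ref{thm_one} give the following.

\begin{corollary}
For $d\geq3$, every $0<\beta<1$, and all $n\geq1$ and $0\le b\le n$,
\[
C^{-1}\omega\big((n(b+1))^{-1/(2d)}\big)\le R(n,b)\le C\,\omega\big((n(b+1))^{-1/(2d)}\big).
\]
For $d=2$, the same holds with an extra factor $\log^3(2n)$ on the right. For $d=1$ and $2K_f\beta<1$, $R(n,0)\asymp n^{-1/4}$.
\end{corollary}

In the following comparisons we take $d\geq3$ and $2K_f\beta<1$.
\begin{itemize}
\item Within the range $b\le n$, regret of order $\eps$ is achievable exactly when $n(b+1)$ is at least of order $\eps^{-2d}$.
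\item A sample of size $\eps^{-d}$ estimates the mean-field term to accuracy of order $\eps$, and it suffices for control when $b$ is of order $n$. Without communication, each agent needs the square of this sample size.
\item Since $2d>d+2$, the order $n^{-1/(d+2)}$ from Section \ref{intro} cannot be guaranteed with independent sub-samples and no communication, whatever policy is used.
\item The protocol $\hat\pi$ has no memory, treats all agents alike, and gives the coordinator only $n$ samples. Memory, asymmetric roles and a fully informed coordinator do not improve the worst-case order.
\end{itemize}
We have not determined the logarithmic factors for $d=2$ or for infinite action spaces, nor the rate for $d=1$ with $b\geq1$ or $2K_f\beta\geq1$. The lower bounds concern worst-case models and the infinite population. We make no claim about the cost of computing $\hat\pi$.

\appendix
\section{Proofs of Technical Results}

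\subsection{Proof of Lemma \ref{modulus}}\label{p_modulus}
(i) This is the coupling argument of \cite{MP1}. Let $r=W_1(\mu,\mu')$ and $\Theta\in U(\mu)$. By gluing, choose $(x,x',u)$ with $(x,u)\sim\Theta$, $x'\sim\mu'$ and $E|x-x'|=r$. The law $\Theta'$ of $(x',u)$ lies in $U(\mu')$ and satisfies
\[
|k(\mu,\Theta)-k(\mu',\Theta')|\le2K_cr,\qquad W_1\big(F(\mu,\Theta,w^0),F(\mu',\Theta',w^0)\big)\le2K_fr .
\]
With $C_1=2K_c\max\{1,\mathrm{diam}\,\X\}$, we have $2K_cr\le C_1\min\{1,r\}$. Since $\omega(r)=\min\{1,r\}+\beta\omega(2K_fr)$, the Bellman operator preserves the modulus $C_1\omega$. Value iteration from zero proves (i).

(ii) An optimal coupling of $\Theta$ and $\Theta'$ gives $D_\nu\le(1+K_c+K_f)W_1$. Replacing $\nu$ by $\nu'$ changes each value of $k$ by at most $K_cW_1(\nu,\nu')$, and moves each value of $F$ by at most $K_fW_1(\nu,\nu')$.

(iii) Let $\nu=\Theta'_\X$ and $D=D_\mu(\Theta,\Theta')$. Then $W_1(\mu,\nu)\le D$, and
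\[
|k(\mu,\Theta)-k(\nu,\Theta')|\le(1+K_c)D,\qquad EW_1\big(F(\mu,\Theta,w^0),F(\nu,\Theta',w^0)\big)\le(1+K_f)D .
\]
Since $D\le C$, we have $D\le C\omega(D)$. Now apply (i) and Jensen's inequality. \qed

\subsection{Proof of Lemma \ref{dyadic}}\label{p_dyadic}
Choose a point in each nonempty cell of each $\mathcal Q_j$, and let $\phi_j$ be the corresponding quantizer, with $\phi_J=\phi$. For a $1$-Lipschitz function $\varphi$, we have on $\hat\X$
\[
\varphi=\varphi\circ\phi_0+\sum_{j=1}^J(\varphi\circ\phi_j-\varphi\circ\phi_{j-1}).
\]
The first term is constant. The $j$th difference is constant on the cells of $\mathcal Q_j$ and is bounded by $C2^{-j}$. Kantorovich duality gives (i).

For (ii), Cauchy--Schwarz gives $E\|z\|_*\le\sqrt{10/M}\sum_{j\le J}2^{j(d/2-1)}\le Cr_M$.

These two arguments work at any depth $J$. For (iii), use the depth with $2^{Jd}\le l<2^{(J+1)d}$. Quantization costs $C2^{-J}$, and the empirical mass of a cell $B$ has mean $\mu(B)$ and variance at most $\mu(B)/l$. Now apply (i) and (ii). \qed

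\subsection{Proof of Lemma \ref{agg}}\label{p_agg}
(i) Put $z_x=((v(p)_x+G_x)^2-2)/M$. These variables are independent, with means $p_x$ and variances $(6+4Mp_x)/M^2$. The variances sum to at most $10/M$, so $E\|z-p\|_*\le Cr_M$ by Lemma \ref{dyadic}(ii). The same lemma, applied to the empirical measure of $M$ draws from $p$, shows that some element of $\PP_M(\hat\X)$ is within $Cr_M$ of $p$. Hence
\[
\|\rho(v(p)+G)-p\|_*\le2\|z-p\|_*+Cr_M,
\]
and Lemma \ref{dyadic}(i) applies.

(ii) Let $X_1,\dots,X_n$ be the sample that forms $p$. Define i.i.d.\ centered vectors by
\[
\xi_i(x)=\frac{{\bf 1}_{\{X_i=x\}}-\hat\mu_x}{\sqrt{\hat\mu_x+1/M}},
\]
and put $S=|\sum_i\xi_i|^2$. Then
\[
|v(p)-v(\hat\mu)|^2\le\sum_x\frac{M^2(p_x-\hat\mu_x)^2}{1+M\hat\mu_x}=\frac M{n^2}S .
\]
We have $|\xi_i|^2\le2M$. The covariance matrix $\Sigma$ of $\xi_i$ is at most the identity, so $\mathrm{tr}\,\Sigma^2\le\mathrm{tr}\,\Sigma\le M$. Thus $ES\le nM$ and
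\[
\mathrm{Var}\,S=n\,\mathrm{Var}|\xi_1|^2+2n(n-1)\,\mathrm{tr}\,\Sigma^2\le2nM^2+2n^2M\le4n^2M .
\]
By Chebyshev's inequality, $|v(p)-v(\hat\mu)|^2\le2M^2/n$ outside an event of probability at most $4/M$. The same holds for $p'$, and the triangle inequality gives (ii).

(iii) Put $\psi(p)=(\sqrt{P_p(B)})_{B\in\Pi}$, so that $\|P^\Pi_p-P^\Pi_{p'}\|_1\le2|\psi(p)-\psi(p')|$. Let $q=\frac1n\sum_{i<n}\delta_{X_i}$. The Efron--Stein inequality, applied to each coordinate, gives
\begin{equation}\label{ES}
E|\psi(p)-\psi(p')|^2\le2n\,E\sum_x\hat\mu_x|\psi(q+\delta_x/n)-\psi(q)|^2 .
\end{equation}

Fix $q$. Let $\mathsf B$ be the block containing $\rho(v(q)+G)$, and put $\alpha_x=E\big[E[G_x|\mathsf B]^2\big]\le1$. For a unit vector $e$ and $s>0$, Jensen's inequality gives
\[
\exp\big(sE[\langle e,G\rangle|\mathsf B=B]\big)\le e^{s^2/2}/P_q(B).
\]
Optimizing over $e$ and $s$ yields $|E[G|\mathsf B=B]|^2\le2\log(1/P_q(B))$. Averaging over $B$ shows that
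\begin{equation}\label{level}
\sum_x\alpha_x\le2\log|\Pi|.
\end{equation}

Adding $\delta_x/n$ to $q$ changes only coordinate $x$ of $v(q)$, by an amount
\[
0\le s_x\le\frac M{2n\sqrt{1+Mq_x}}\le\frac12 .
\]
The resulting likelihood ratio of the blocks is $E[e^{s_xG_x-s_x^2/2}|\mathsf B]$. For $0\le s\le1$,
\[
E\big(e^{sG_x-s^2/2}-1-sG_x\big)^2=e^{s^2}-1-s^2\le s^4 .
\]
The squared Hellinger distance is at most the $\chi^2$ divergence, so
\[
|\psi(q+\delta_x/n)-\psi(q)|^2\le2s_x^2(\alpha_x+s_x^2).
\]
With $T_x=M\hat\mu_x/(1+Mq_x)$, the right side of \eqref{ES} is therefore at most
\[
\frac Mn\,E\sum_xT_x(\alpha_x+s_x^2).
\]
Since $\sum_xT_x\le M$ and $s_x^2\le M/n$, we have $\sum_xT_xs_x^2\le M^2/n$. Also $T_x\le4$ unless $q_x<\hat\mu_x/4$. The variable $nq_x$ has mean at least $n\hat\mu_x/2$ and variance at most $n\hat\mu_x$. So for $\hat\mu_x>0$, the exceptional event has probability at most $16/(n\hat\mu_x)$. Using $T_x\le M\hat\mu_x$ on that event, and \eqref{level} otherwise, we get
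\[
E\sum_xT_x\alpha_x\le8\log|\Pi|+16M^2/n .
\]
This proves (iii). \qed

\subsection{Proof of Lemma \ref{tree}}\label{p_tree}
For each $j\geq1$, we assign to every $\nu$ one of at most $e^{H_j}$ labels, so that equal labels imply $D_\nu(\Theta^\nu,\Theta^{\nu'})\le C2^{-j}$. We then let $\Pi_j$ record the labels of levels $1,\dots,j$. The bounds $H_j$ grow geometrically, so this changes only the constant. For $j=0$, use $D_\nu\le C$.

Suppose first that $\U$ is finite, and put $l=2^{jd}$. Consider the $l|\U|$ pairs formed by the center of a subcube of level $j$ and an action. By visiting adjacent centers, one action at a time, we can order these pairs along a path of length at most $Cl2^{-j}$. Move the mass of $\Theta^\nu$ to the centers, at a cost of at most $C2^{-j}$. Then round the cumulative masses along the path down to multiples of $1/l$. At most $1/l$ units of mass cross each edge, so this also costs at most $C2^{-j}$. The resulting measure is the label. There are at most $2^{l(1+|\U|)}$ labels, and Lemma \ref{modulus}(ii) gives the required distance bound.

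For general $\U$, put $l=j^22^{j\bar d}$, so that $r_l\le C2^{-j}$. Let $\Theta'$ be the empirical measure of $l$ independent draws $(x^i,u^i)$ from $\Theta^\nu$. We claim that $ED_\nu(\Theta^\nu,\Theta')\le Cr_l$. For the first term of $D_\nu$, this is Lemma \ref{dyadic}(iii). The second term has mean at most $Cl^{-1/2}$. For the third, fix $w^0$. The points $f(x^i,u^i,\nu,w^i,w^0)$ are i.i.d.\ with law $F(\nu,\Theta^\nu,w^0)$, and $F(\nu,\Theta',w^0)$ is a conditional mean of their empirical measure. Convexity and Lemma \ref{dyadic}(iii) prove the claim.

Choose a realization of $\Theta'$ that satisfies the bound. Move its atoms to a fixed $2^{-j}$-net of $\X\times\U$ with at most $e^{Cj}$ points, and take the result as the label. There are at most $e^{Cjl}$ labels. If $\nu$ and $\nu'$ have the same label, then $W_1(\nu,\nu')\le C2^{-j}$. Lemma \ref{modulus}(ii) and the triangle inequality finish the proof. \qed

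\subsection{Proof of Lemma \ref{match}}\label{p_match}
The variables $\eta_{a,m}/P(a)$ are independent exponentials with rates $P(a)$. Hence $a^0\sim P$, and their minimum $T$ has mean $1/L$ and is independent of $(a^0,m^0)$. Condition on $T$ and on $(a^0,m^0)=(a,m)$. For $e\neq a$, the variable $\eta_{e,m}-TP(e)$ is then exponential with mean one.

Put $\lambda=P(a)/P'(a)$. The second party prefers $e$ to $a$ only if $\eta_{e,m}<T\lambda P'(e)$. A union bound gives
\[
\Pr(a'\neq a\mid a^0=a)\le\frac1L\sum_e\big(\lambda P'(e)-P(e)\big)_+ .
\]
The sum is at most $\lambda$, which proves the first bound. It is also at most $(\lambda-1)_++\frac12\|P-P'\|_1$. The second bound follows because $\min\{1,(\lambda-1)_+\}\le2(1-1/\lambda)_+$, and the mean of the latter under $P$ is $\|P-P'\|_1$. \qed

\subsection{Proof of Lemma \ref{embed}}\label{p_embed}
Use $w$ as the idiosyncratic noise and $\theta$ as the common noise. For a small $\kappa\le1/8$, define
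\[
x_h=-\tfrac{1+h}2e_1,\qquad\iota_1(y)=\kappa(y-2e_1),\qquad\iota_2(y,u)=\kappa^2\big(y-(3+u)e_1\big).
\]
The map $\kappa^{-2}\iota_2$ is bi-Lipschitz on $Q\times\U$, with constants depending only on $d$. Put $\X_0=\{x_h:h\in\mathcal H\}$, $\X_1=\iota_1(Q)$ and $\X_2=\iota_2(Q\times\U)$. Let
\[
s(x,\mu)=\langle x,e_1\rangle+\int\langle z,e_1\rangle\,\mu(dz),
\]
which is $1$-Lipschitz. Set $\mathcal D_t=\X_t\times\U\times\PP(\X_t)$ for $t=0,1,2$, and $\mathcal D_3=\{(x,u,\mu):s(x,\mu)\geq0\}$. On $\mathcal D_0$, $\mathcal D_1$ and $\mathcal D_2$, the values of $s$ lie in $[-2,-1]$, $[-4\kappa,-2\kappa]$ and $[-8\kappa^2,-2\kappa^2]$ respectively. Thus $\mathcal D_t$ and $\mathcal D_{t'}$ are at distance at least $\kappa^t/2$ for $t<t'$.

For fixed $(w,\theta)$, define
\[
f_1(x,u,\mu)=\begin{cases}\iota_1(y_h(w,\theta))&\text{on }\mathcal D_0,\text{ where }x=x_h,\\ \iota_2(y,u)&\text{on }\mathcal D_1,\text{ where }x=\iota_1(y),\\ \kappa^3g(\Theta)e_1&\text{on }\mathcal D_2,\text{ where }\mu=\Theta\circ\iota_2^{-1},\\ 0&\text{on }\mathcal D_3.\end{cases}
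\]
On each $\mathcal D_t$, this map is $C\kappa$-Lipschitz and has norm at most $C\kappa^{t+1}$. By the separation above, it is $C\kappa$-Lipschitz on the union. Extend each coordinate to $\X\times\U\times\PP(\X)$ by McShane's formula. The infimum in that formula can be taken over a countable dense set, so the extension is jointly measurable. It is $C\kappa$-Lipschitz and has norm at most $C\kappa$. Fix $\kappa$ so that $C\kappa\le\min\{1,K_f\}$, and put
\[
f=f_1+\min\{1,K_f\,s(x,\mu)_+\}\,e_1,\qquad c(x,u,\mu)=K_c\langle x,e_1\rangle_+ .
\]
The second term of $f$ is a truncated form of the expanding dynamics in \cite[Example 1]{BBK}.

The map $f$ takes values in $\X$ and is $K_f$-Lipschitz on each of $\{s\le0\}$ and $\{s\geq0\}$. Line segments in $(x,\mu)$ are geodesics for $|x-x'|+W_1(\mu,\mu')$. A segment joining the two regions passes through $\{s=0\}$, where $f$ vanishes for both actions. Hence $f$ is $K_f$-Lipschitz everywhere, and Assumption \ref{main} holds.

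Start from $\delta_{x_h}$. Whatever the actions at time $0$, we have $\mu_1=\mu_{h,\theta}\circ\iota_1^{-1}$ with $\theta=w^0_0$. Let $\Theta$ be the state-action law at time $1$, written in the coordinates of $Q$. Then $\mu_2=\Theta\circ\iota_2^{-1}$. At time $3+t$, all agents are at
\[
\min\{1,(2K_f)^t\kappa^3g(\Theta)\}\,e_1 .
\]
No cost is paid before time $3$. The total discounted cost is therefore
\[
K_c\beta^3\omega(\kappa^3g(\Theta))\geq K_c\beta^3\kappa^3\omega(g(\Theta)).
\]
Choosing $\Theta\in\mathcal G$ shows that $K^*_\beta(\mu_1)=0$ for every $\theta$. The Bellman equation then gives $K^*_\beta(\delta_{x_h})=0$.

Finally, take any protocol, and condition on the seed and on the private randomization of the coordinator. The observations and the message at time $0$ become constants, and $m_1$ becomes a function of $\theta$. The agent's private variable is independent of $(\theta,x_1,{\bf y}_1)$. Averaging over it turns the decision at time $1$ into an $(n,b)$-rule, with $\Theta=\Theta_\theta$. This proves the lemma. \qed

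\begin{thebibliography}{99}\small
\bibitem{AKQ} E. Anand, I. Karmarkar, G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. NeurIPS 2025; arXiv:2412.00661.
\bibitem{BHO} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21 (2020).
\bibitem{BBK} E. Bayraktar, N. B\"auerle, A. D. Kara. Finite approximations for mean-field type multi-agent control and their near optimality. \emph{Appl. Math. Optim.} 92 (2025), 7; arXiv:2211.09633.
\bibitem{BK1} E. Bayraktar, A. D. Kara. Learning with linear function approximations in mean-field control. \emph{J. Mach. Learn. Res.} 26(192) (2025).
\bibitem{BK2} E. Bayraktar, A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639.
\bibitem{BM} A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. \emph{IEEE Trans. Inf. Theory} 57 (2011).
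\bibitem{BR} M. Braverman, A. Rao. Information equals amortized communication. \emph{IEEE Trans. Inf. Theory} 60 (2014).
\bibitem{Bun} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023; arXiv:2303.12921.
\bibitem{Chen} M. Chen, A. Bastan, A. Pavan, N. V. Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532.
\bibitem{Cui} K. Cui, S. Hauck, C. Fabian, H. Koeppl. Learning decentralized partially observable mean field control for artificial collective behavior. arXiv:2307.06175.
\bibitem{Cummings} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu. Coordination complexity: small information coordinating large populations. ITCS 2016; arXiv:1508.03735.
\bibitem{FG} N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015).
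\bibitem{GR} V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. CCC 2016.
\bibitem{Hopkins} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS 2024; arXiv:2406.02628.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
\bibitem{KT} J. Kleinberg, \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49 (2002).
\bibitem{LA} C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory} 67 (2021).
\bibitem{MP1} M. Motte, H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. \emph{Ann. Appl. Probab.} 32 (2022), 1421--1458.
\bibitem{MP2} M. Motte, H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. \emph{Electron. J. Probab.} 28 (2023).
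\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12 (1973), 211--227.
\end{thebibliography}

\end{document}
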